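# The Sample Complexity of Supervised Topic Models with Known and Unknown Noise Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods recover supervised latent Dirichlet allocation (sLDA) to accuracy $\varepsilon$ from about $\varepsilon^{-2}s^{-10}$ documents, where $s$ is the smallest singular value of the topic matrix. This paper determines how far that guarantee can be improved. Let documents have $M$ words, let the $k\ge3$ regression weights be $\Delta$ apart, and put $\tau=\min\{1,s\sqrt M\}$. We first show that, when the noise variance is known, the minimax sample complexity is of order $\varepsilon^{-2}(\tau^3+\tau^2\Delta+\Delta^{2k-1})^{-2}$. We then show that, when it is unknown, the last term becomes $\min\{\Delta^{2k-1},\Delta^{2k}+\tau^{3/2}\Delta^{k/2}\}$. For fixed $k$, the upper and lower bounds match up to constants that do not depend on the vocabulary size or the document length. They identify exactly when supervision helps and exactly when the noise variance is worth knowing.

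## 1 Introduction

Supervised LDA [2] models the words of a document together with a real-valued response, such as a rating. Ren, Wang and Zhu [1] gave two spectral algorithms for it. Their two-stage method learns the topics from the words and then fits the regression model. Their joint method treats the response as an extra coordinate of each word. Both guarantees scale with the inverse tenth power of a smallest singular value.

Their analysis raises several questions. The tenth power is attributed to the use of third-order tensors, but no lower bound is given. The experiments favor the joint method and longer documents, whereas the two bounds are nearly identical and ignore document length. Finally, the joint method takes the noise variance as an input, because recovering it together with the other parameters appeared difficult.

In this paper, we answer these questions with matching upper and lower bounds. With a known variance there are three regimes. Depending on the regime, the information comes from word triples, from word pairs weighted by the response, or from high moments of the response. Supervision improves the order of the sample complexity exactly when $\Delta\gg\tau$.

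Our main result concerns an unknown variance, where there are five regimes. Not knowing the variance is free when $\tau\ge\Delta^{k-2/3}$, and it costs a factor $\Delta^{-2}$ when $\tau\le\Delta^k$. In between, the sample complexity is $\varepsilon^{-2}\tau^{-3}\Delta^{-k}$. In this regime the words would not improve the rate if the variance were known, yet they help to separate noise from signal. The hard instances have $k-1$ clustered regression weights and one outlier at an intermediate distance.

Section 2 reviews related work, and Section 3 fixes the setting. Sections 4 and 5 treat known and unknown variance, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

Anandkumar et al. [4] introduced the corrected moments for LDA. Their bound for the topic vectors already has the sixth power of $1/s$, so we do not claim that upper exponent for fixed $M$. Response-weighted moments are due to [3, 1]. Jiang [5] used them to obtain asymptotic normality at a fixed parameter, with an unknown Dirichlet concentration.

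Sharp rates are known for several unsupervised models. Wang [6] studied degenerate LDA, and Do et al. [7] related Dirichlet moments of all orders to mixture moments. Closest to our work, Nguyen and Ho found the optimal dependence on topic separation in Gaussian [8] and categorical [9] admixtures. In [9] the concentration is unknown, and the rate contains the factor $(\text{diameter})^3(\text{separation})^{2k-3}$. The same factor is one of the two costs that we balance in Section 5. These models have no response variable.

For Gaussian location mixtures, the critical moment orders are $2k-1$ with known variance and $2k$ with unknown variance [10, 11]. Our rates have these exponents as $\tau\to0$. From that literature we borrow moment matching, interpolating test polynomials, moment expansions of the $\chi^2$-divergence, and Lindsay's use of Hankel matrices to identify a variance [12].

We also use the Markov–Krein identity for Dirichlet means [13]. In one dimension it is known to turn Gaussian convolution into high-temperature Dyson Brownian motion [14, 15]. We derive the multivariate moment equation that we need and follow its Gauss quadrature in time.

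## 3 Preliminaries

### 3.1 Supervised LDA

We use the model of [1]. The topic matrix is $O=(\mu_1,\dots,\mu_k)\in\mathbb R^{V\times k}$, and its columns are probability vectors. Each document draws $h\sim\mathrm{Dir}(\alpha_0p)$, where $p$ is a probability vector and $\alpha_0$ is known. Given $h$, the one-hot words $x_1,\dots,x_M$ are i.i.d. with mean $Oh$. The response is $y=\eta^\top h+\sigma\xi$, with an independent $\xi\sim\mathcal N(0,1)$.

Fix $k\ge3$, $\alpha_0>0$ and $p_*\in(0,1/k)$. Let $V\ge k$ and $M\ge3$ be arbitrary. The class $\Theta_{\rm un}$ consists of all $\theta=(p,O,\eta,\sigma)$ with
$$p_i\ge p_*,\quad \sigma_k(O)\ge s,\quad |\eta_i|\le1,\quad |\eta_i-\eta_j|\ge\Delta\ \ (i\ne j),\quad 1\le\sigma^2\le2 .$$
Its subclass with $\sigma=1$ is $\Theta_{\rm kn}$. As in [1], the prior, the topics and the regression weights must all be recovered, so the loss is
$$d(\theta,\tilde\theta)=\min_\pi\max_i\big(|p_i-\tilde p_{\pi(i)}|+\|\mu_i-\tilde\mu_{\pi(i)}\|+|\eta_i-\tilde\eta_{\pi(i)}|\big),$$
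where $\pi$ ranges over permutations. Let $N_{\rm kn}$ and $N_{\rm un}$ be the least numbers of i.i.d. documents from which some estimator achieves $d\le\varepsilon$ with probability at least $3/4$ throughout the respective class.

### 3.2 Notations

Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $k,\alpha_0,p_*$. We put $\tau=\min\{1,s\sqrt M\}$.

Polynomials have variables $z=(t,w)$, with $t$ a scalar and $w$ a vector. For $f=\sum t^a\langle F_{a,b},w^{\otimes b}\rangle$ with symmetric tensors $F_{a,b}$, we use the submultiplicative norm $\|f\|=\sum\|F_{a,b}\|_F$. The space $\mathcal P_n$ consists of the polynomials in $t$ of degree at most $n$. The space $\mathcal Q$ is spanned by $\mathcal P_{2k-1}$ and the products $\phi(t)\ell(w)$ with $\phi\in\mathcal P_{k-1}$ and $\ell$ linear. We write $q[t,\bar t]=(q(t)-q(\bar t))/(t-\bar t)$, regarded as a polynomial.

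For a measure $\nu$ with masses $p_i$ at $z_i=(\eta_i,w_i)$, we write $\nu(f)=\sum p_if(z_i)$. The distance $d(\nu,\tilde\nu)$ is defined as above, with $w_i$ in place of $\mu_i$. The $\eta_i$ are the *nodes* of $\nu$. When they are distinct, $\omega=\prod_i(t-\eta_i)$ is the node polynomial and $L_1,\dots,L_k$ are the Lagrange polynomials. A tilde marks the corresponding objects of a second model.

## 4 Recovery with Known Noise Variance

### 4.1 Moments of observable variables

The following transform extends the moment corrections of [4, 1] to all orders.

**Definition 1.** For a random vector $Z=(t,w)$ with all moments, define a linear functional $\Lambda_Z$ on polynomials by $\Lambda_Z(1)=1$ and the formal identity
$$\sum_{n\ge0}\frac{(\alpha_0)_n}{n!}\,\mathbb E\langle u,Z\rangle^n=\exp\Big(\alpha_0\sum_{n\ge1}\frac{\Lambda_Z(\langle u,z\rangle^n)}{n}\Big),\tag{1}$$
where $(\alpha_0)_n$ is the rising factorial.

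**Proposition 1** (see [13, 7]). *If $Z=\sum h_iz_i$ with $h\sim\mathrm{Dir}(\alpha_0p)$, then $\Lambda_Z$ is the measure $\nu$ with masses $p_i$ at $z_i$. For general $Z$ and fixed $a_0,b_0$, the arrays*
$$\big(\mathbb E[t^aw^{\otimes b}]\big)_{a\le a_0,\,b\le b_0}\quad\text{and}\quad\big(\Lambda_Z(t^aw^{\otimes b})\big)_{a\le a_0,\,b\le b_0}$$
*determine each other. Both maps are Lipschitz in Frobenius norm on bounded sets, with constants independent of the dimension.*

Given such a $\nu$, we write $Z_v=\sum h_iz_i+(\sqrt v\,\xi,0)$ and $\Lambda_v=\Lambda_{Z_v}$. Thus $\Lambda_0=\nu$.

### 4.2 Parameter recovery algorithm

For $0\le a\le2k$ and $0\le b\le3$, let $T_{a,b}(\theta)=\mathbb E_\theta[y^a\,x_1\otimes\cdots\otimes x_b]$. Define a regularized whitening matrix and a norm by
$$\Sigma_\theta=OO^\top+I/M,\qquad W_\theta=\Sigma_\theta^{-1/2},\qquad \|T\|_\theta^2=\sum_{a,b}\|W_\theta^{\otimes b}T_{a,b}\|_F^2 .$$

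**Algorithm 1.** Input: $N$ documents and a class $\Theta$.

1. Compute $\widehat T_{a,b}$ by averaging over documents and over ordered $b$-tuples of distinct word positions.
2. Output a minimizer $\hat\theta$ of $\|\widehat T-T(\theta)\|_\theta$ over $\theta\in\Theta$.

The norm changes with the candidate, as in continuously updated moment estimators [16]. A measurable minimizer exists by compactness and continuity.

### 4.3 Sample complexity analysis

**Theorem 1.** *There is $c_0>0$ such that, for $0<s,\varepsilon\le c_0$ and $0\le\Delta\le c_0$,*
$$N_{\rm kn}\asymp\frac1{\varepsilon^2\Gamma_{\rm kn}^2},\qquad \Gamma_{\rm kn}=\tau^3+\tau^2\Delta+\Delta^{2k-1}.$$
*Algorithm 1 attains the upper bound.*

The proof is in Appendix A. One pair of models gives the lower bound in all three regimes. Its priors and regression weights form two quadrature rules that agree up to degree $2k-2$, and its topics lie on a common polynomial curve of degree $k-1$.

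**Remark 1.** For $\Delta=0$ and $M=3$, the sample complexity is $\varepsilon^{-2}s^{-6}$. The canonical rescaling of $O$ in [1] changes singular values only by constants here, and appending the row $\eta^\top$ cannot decrease them. Hence neither theorem of [1] can hold with an exponent below six.

**Remark 2.** The word distributions of our pair do not depend on $\Delta$. Any method that estimates the prior from the words alone, including the two-stage method, therefore needs $\gtrsim\varepsilon^{-2}\tau^{-6}$ documents for every $\Delta$. Its loss relative to the optimum is unbounded as $\Delta/\tau\to\infty$.

## 5 Joint Recovery with Unknown Noise Variance

### 5.1 Moments under added noise

To compare models with different variances, we need to know how $\Lambda_v$ depends on $v$. For a linear functional $\Lambda$, define
$$\mathcal G_\Lambda(f)=\frac12\Lambda(\partial_t^2f)+\frac{\alpha_0}2(\Lambda\otimes\Lambda)\Big(\int_0^1(\partial_t^2f)(\lambda z+(1-\lambda)\bar z)\,d\lambda\Big),\tag{2}$$
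where $\Lambda\otimes\Lambda$ acts on the pair $(z,\bar z)$.

**Proposition 2.** *For every fixed polynomial $f$, we have $\frac d{dv}\Lambda_v(f)=\mathcal G_{\Lambda_v}(f)$.*

The next proposition replaces $\Lambda_v$ by a $k$-atomic measure that imitates the added noise. Two kinds of error in this imitation grow monotonically.

**Proposition 3.** *Let $\nu$ have distinct nodes. There is a smooth family $(\nu_v)_{v\ge0}$ of $k$-atomic probability measures with distinct nodes such that $\nu_0=\nu$ and $\nu_v=\Lambda_v$ on $\mathcal Q$.*

*Form $\omega$ and $L_m$ from $\nu_v$. Let $r=q-\ell$, where either $q=\omega$ and $\ell=0$, or $\ell(w)$ is a fixed linear form and $q=\sum_m\ell(w_m(v))L_m$. Then $r$ minimizes $\Lambda_v(f^2)$ over $f\in r+\mathcal P_{k-1}$. The minimum is zero at $v=0$, and*
$$\frac d{dv}\Lambda_v(r^2)=\nu_v(q'^2)+\alpha_0(\nu_v\otimes\nu_v)\big(q[t,\bar t]^2\big)\ \ge0.\tag{3}$$

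Propositions 1–3 are proved in Appendix C.

### 5.2 Sample complexity analysis

**Theorem 2.** *There is $c_0>0$ such that, for $0<s,\varepsilon\le c_0$ and $0\le\Delta\le c_0$,*
$$N_{\rm un}\asymp\frac1{\varepsilon^2\Gamma_{\rm un}^2},\qquad \Gamma_{\rm un}=\tau^3+\tau^2\Delta+\min\big\{\Delta^{2k-1},\ \Delta^{2k}+\tau^{3/2}\Delta^{k/2}\big\}.$$
*Algorithm 1 attains the upper bound and also recovers $\sigma^2$ to within $\varepsilon$.*

The proof is in Appendix B. To see where the fractional power comes from, place $k-1$ regression weights at spacing about $\Delta$ and the last one at distance $\rho\Delta$. Follow $\nu_v$ until the prior has moved by $\varepsilon$. This leaves a trace of size $\varepsilon\rho^3\Delta^{2k}$ in the responses and one of size $\varepsilon\tau^2/\rho$ in the word pairs. The two balance at $\rho^2=\tau/\Delta^k$. The upper bound uses Hölder's inequality to show that no other arrangement is harder.

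### 5.3 Sample complexity comparison

The table gives the order of $\varepsilon^2N$ in each regime.

| Range of $\tau$ | Known variance | Unknown variance |
|---|---|---|
| $\Delta\le\tau\le1$ | $\tau^{-6}$ | $\tau^{-6}$ |
| $\Delta^{k-1}\le\tau\le\Delta$ | $\tau^{-4}\Delta^{-2}$ | $\tau^{-4}\Delta^{-2}$ |
| $\Delta^{k-2/3}\le\tau\le\Delta^{k-1}$ | $\Delta^{-(4k-2)}$ | $\Delta^{-(4k-2)}$ |
| $\Delta^k\le\tau\le\Delta^{k-2/3}$ | $\Delta^{-(4k-2)}$ | $\tau^{-3}\Delta^{-k}$ |
| $\tau\le\Delta^k$ | $\Delta^{-(4k-2)}$ | $\Delta^{-4k}$ |

Read from the bottom, the table also describes the value of longer documents. With an unknown variance, the sample complexity is first constant in $M$ and then falls as $M^{-3/2}$. After a second plateau it falls as $M^{-2}$ and then as $M^{-3}$, until it reaches $\varepsilon^{-2}$ at $M\asymp s^{-2}$.

## 6 Conclusions and Discussions

We have determined the minimax sample complexity of sLDA in terms of accuracy, topic conditioning, regression gap and document length. The difficulty with the noise variance noted in [1] has a statistical cost precisely when $\tau\ll\Delta^{k-2/3}$.

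Our results have three limitations. The number of topics is fixed, and we do not track how the constants depend on it. Algorithm 1 is not claimed to be computationally efficient. The lower bounds are witnessed by the prior, so recovering only the topics or only the regression weights may be easier.

## Appendix A. Proof of Theorem 1

Sections A.1 and A.2 prepare the upper bounds of both theorems, and Section A.3 prepares both lower bounds.

### A.1 Estimation errors

**Lemma 1.** *Run Algorithm 1 on either class with $N\ge C$. With probability at least $3/4$,*
$$c\Sigma_\theta\preceq\Sigma_{\hat\theta}\preceq C\Sigma_\theta\qquad\text{and}\qquad\|T(\theta)-T(\hat\theta)\|_\theta\lesssim N^{-1/2}.$$

*Proof.* Condition on $h$ and write $W_\theta x_m=W_\theta Oh+\zeta_m$. Then $\|W_\theta Oh\|\le1$, and the $\zeta_m$ are independent and centered, with $\mathbb E\|\zeta_m\|^2\le M$.

For $j\le3$, average $\zeta_{m_1}\otimes\cdots\otimes\zeta_{m_j}$ over tuples of distinct positions. Terms with different index sets are orthogonal in $L^2$. The expected squared norm of the average is therefore at most $M^j/\binom Mj\le27$.

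Given $h$, the response is independent of the words and has bounded moments. Expanding the tensor products gives $\mathbb E\|\widehat T-T(\theta)\|_\theta^2\lesssim1/N$. By Markov's inequality and minimality, with probability at least $3/4$,
$$\|\widehat T-T(\hat\theta)\|_{\hat\theta}\le\|\widehat T-T(\theta)\|_\theta\le CN^{-1/2}.$$

Since $\mathbb E[hh^\top]=(\operatorname{diag}p+\alpha_0pp^\top)/(\alpha_0+1)$, every model satisfies $c\Sigma_\theta\preceq T_{0,2}(\theta)+I/M\preceq\Sigma_\theta$. For $N\ge C$, the matrix $\widehat T_{0,2}+I/M$ is thus comparable to both $\Sigma_\theta$ and $\Sigma_{\hat\theta}$. The two norms are then equivalent, and the triangle inequality finishes the proof. ∎

The conclusion is symmetric in the two models, up to constants. Rename them $\theta,\tilde\theta$ so that $v_*=\sigma^2-\tilde\sigma^2\ge0$. Put $w_i=W_\theta\mu_i$ and $\tilde w_i=W_\theta\tilde\mu_i$, and let $\nu,\tilde\nu$ be the resulting measures. Their atoms are bounded. Also $d(\theta,\tilde\theta)\lesssim d(\nu,\tilde\nu)$, because $\|W_\theta^{-1}\|\le\sqrt{k+1}$.

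The whitened tensors are the moments of $Z_{\sigma^2}$ and $\tilde Z_{\tilde\sigma^2}$. Replacing $t^a$ by the Hermite polynomial $\sum_j\binom a{2j}(2j-1)!!(-\tilde\sigma^2)^jt^{a-2j}$ subtracts $\tilde\sigma^2$ from both variances. Proposition 1 now gives, with $\delta=CN^{-1/2}$,
$$|\Lambda_{v_*}(f)-\tilde\nu(f)|\le\delta\|f\|\qquad(\deg_tf\le2k,\ \deg_wf\le3).\tag{4}$$

Finally, $\sigma_k(W_\theta O)\ge s/\sqrt{s^2+1/M}\ge\tau/\sqrt2$. Hence there are linear forms $\ell_i$ with
$$\ell_i(w_j)=1_{[i=j]},\qquad\|\ell_i\|\le\sqrt2/\tau .$$

### A.2 Perturbation lemmas

The first lemma is a stability form of simultaneous diagonalization [4].

**Lemma 2.** *Assume (4), and let $\beta=\delta/(\tau^3+\tau^2\Delta)\le c$. Then $d(\nu,\tilde\nu)\lesssim\beta$.*

*Proof.* We use only polynomials of degree at most one in $t$. On these, $\Lambda_{v_*}=\nu$ by Proposition 2. Take $g=\sum_ii\,\ell_i$ if $\tau\ge\Delta$, and $g=t/\Delta$ otherwise. The values $g(z_i)$ are at least $1$ apart, and $1\le\|g\|\lesssim1/(\tau+\Delta)$.

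Let $B_{im}=\sqrt{\tilde p_m/p_i}\,\ell_i(\tilde w_m)$, $F=\operatorname{diag}g(z_i)$ and $\tilde F=\operatorname{diag}g(\tilde z_m)$. Testing $\ell_i\ell_j$ and $\ell_i\ell_jg$ in (4) gives
$$\|BB^\top-I\|\lesssim\beta/\|g\|,\qquad\|B\tilde FB^\top-F\|\lesssim\beta .$$
As $B$ is square, the first bound also holds for $B^\top B-I$. Since $\|\tilde F\|\lesssim\|g\|$, multiplying the second relation by $B$ gives $\|B\tilde F-FB\|\lesssim\beta$. Thus
$$|B_{im}|\,|g(\tilde z_m)-g(z_i)|\lesssim\beta .$$
In each column of $B$, all entries but one are therefore $O(\beta)$. By near-orthogonality, $B$ is within $O(\beta)$ of a signed permutation matrix. Relabel so that this matrix is diagonal.

Testing $\ell_i$ gives $\sum_mB_{im}\sqrt{\tilde p_m}=\sqrt{p_i}+O(\beta)$. Hence the signs are positive, $\tilde p_i=p_i+O(\beta)$, and $\ell_i(\tilde w_m)=1_{[i=m]}+O(\beta)$. Testing $\ell_i(w)\langle u,z\rangle$ for all unit vectors $u$ gives $\|p_iz_i-\tilde p_i\tilde z_i\|\lesssim\beta$. ∎

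**Lemma 3.** *Let $\nu,\tilde\nu$ be $k$-atomic probability measures with bounded atoms, masses at least $p_*/2$, and nodes at least $\Delta/2$ apart. Suppose $|\nu(f)-\tilde\nu(f)|\le\delta\|f\|$ on $\mathcal Q$, and let $\beta=\delta/\Delta^{2k-1}\le c$. Then $d(\nu,\tilde\nu)\lesssim\beta$.*

*Proof.* The Lagrange polynomials have norm $O(\Delta^{1-k})$. Testing $\tilde\omega L_i$ gives $|\tilde\omega(\eta_i)|\lesssim\beta\Delta^k$. All factors of $|\tilde\omega(\eta_i)|$ except the smallest are at least $\Delta/4$. So some node of $\tilde\nu$ is within $O(\beta\Delta)$ of $\eta_i$. Different $i$ receive different nodes, and we label them accordingly. For $j\ne i$,
$$|\tilde L_j(\eta_i)|=\frac{|\tilde\omega(\eta_i)|}{|\eta_i-\tilde\eta_j|\,|\tilde\omega'(\tilde\eta_j)|}\lesssim\beta .$$
Since $\sum_j\tilde L_j=1$, we also have $\tilde L_i(\eta_i)=1+O(\beta)$. Testing $\tilde L_j$ and $\tilde L_j\langle u,w\rangle$ gives $|p_j-\tilde p_j|+\|p_jw_j-\tilde p_j\tilde w_j\|\lesssim\beta$. ∎

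### A.3 Divergence between two models

The lower bounds use only $k$ words of the vocabulary. Let $\nu$ have masses $1/k$, nodes with $\sum\eta_i=0$ and $|\eta_i|\le R$, and $w_i=e_i-\mathbf 1/k\in\mathbb R^k$. Let $\tilde\nu$ and $v\ge0$ satisfy
$$\tilde w_i\perp\mathbf 1,\quad|\tilde p_i-1/k|+\|\tilde w_i-w_i\|\lesssim\beta,\quad|\tilde\eta_i-\eta_i|\lesssim\beta R,\quad v\lesssim\beta R^2 .\tag{5}$$
Let $\theta$ have the masses and nodes of $\nu$, topics $\mathbf 1/k+2sw_i$, and noise variance $1+v$. Define $\tilde\theta$ in the same way from $\tilde\nu$, with noise variance $1$.

The first topic matrix has smallest singular value $2s$, and the second differs from it by $O(s\beta)$. For small $s$ and $\beta$, both are valid topic matrices with $\sigma_k\ge s$.

**Lemma 4.** *Suppose $s\sqrt M\le1$ and $s,R,\beta\le c$. Put $E_{a,b}=\|(\Lambda_v-\tilde\nu)(t^aw^{\otimes b})\|_F$. The laws of one document satisfy*
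$$\sqrt{\chi^2(P_{\tilde\theta}\|P_\theta)}\lesssim\max_{a<3k}(E_{a,0}+\tau E_{a,1})+\tau^2E_{0,2}+\beta(R^{3k}+\tau^2R+\tau^3).$$

*Proof.* Let $P_0$ be the law of a standard normal response and $M$ independent uniform words. The density $dP_\theta/dP_0$ is the expectation, over $(t,w)=Z_v$, of
$$e^{ty-t^2/2}\prod_{m=1}^M\big(1+2sk\langle w,x_m\rangle\big).$$
The same holds for $\tilde\theta$ with $\tilde Z_0$. Since $Z_v$ is centered, Jensen's inequality gives $dP_\theta/dP_0\ge\exp(-\mathbb Et^2/2-CMs^2)\ge c$.

Two such kernels have inner product $e^{t\bar t}(1+4ks^2\langle w,\bar w\rangle)^M$ in $L^2(P_0)$. Expanding it, which is justified because $v<1$, gives
$$\chi^2\lesssim\sum_{a,b\ge0}\frac{(4k\tau^2)^b}{a!\,b!}J_{a,b}^2 ,$$
where $J_{a,b}$ is the Frobenius distance between the moments $\mathbb E[t^aw^{\otimes b}]$ of $Z_v$ and $\tilde Z_0$.

We claim that $J_{a,b}\le\beta C^{a+b}R^a\sqrt{a!}$. The two Dirichlet laws are $O(\beta)$ apart in total variation, which contributes $O(\beta R^a)$. Moving the atoms contributes at most $\beta C^{a+b}R^a$. The Gaussian term contributes at most $\sum_{j\ge1}\binom a{2j}(2j-1)!!\,v^jR^{a-2j}$, and $(2j-1)!!\le\sqrt{a!}$ for $2j\le a$. This proves the claim.

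For small $R$, the terms with $a\ge3k$, with $b\ge3$, or with $b=2$ and $a\ge1$ therefore sum to $O(\beta^2(R^{6k}+\tau^6+\tau^4R^2))$. Proposition 1 bounds the remaining terms by the stated $E_{a,b}$. ∎

We use Le Cam's bound in the following form. If two models in a class satisfy $d>2\varepsilon$, then Pinsker's inequality forces $N\ge1/(2\,\mathrm{KL})\ge1/(2\chi^2)$.

### A.4 Completing the proof

*Upper bound.* Here $v_*=0$. If $N\ge C(\varepsilon\Gamma_{\rm kn})^{-2}$, then $\delta\le c\varepsilon\Gamma_{\rm kn}$. Apply Lemma 2 if $\tau^3+\tau^2\Delta\ge\Delta^{2k-1}$, and Lemma 3 otherwise.

*Lower bound.* If $s\sqrt M>1$, then $\Gamma_{\rm kn}\asymp1$. Take a model with uniform $p$ and perturb only $p$, by $C\varepsilon$. The Dirichlet laws, and hence the document laws, have $\mathrm{KL}\lesssim\varepsilon^2$. This suffices.

Now let $s\sqrt M\le1$ and put $t_i=2i-k-1$. The map from $k$ masses and $k$ nodes to the moments of orders $0,\dots,2k-1$ has a nonsingular Jacobian, by Hermite interpolation. So for small $\beta$ there are $\tilde p_i=1/k+O(\beta)$ and $\tilde t_i=t_i+O(\beta)$, smooth in $\beta$, with
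$$\sum_i\tilde p_i\tilde t_i^{\,n}=\frac1k\sum_it_i^n+\beta\,1_{[n=2k-1]},\qquad0\le n\le2k-1 .$$

Let $L_i$ be the Lagrange polynomials of the $t_i$. The polynomial $(1-2L_1'(t_1)(t-t_1))L_1^2$ has value $1_{[i=1]}$ and derivative zero at each $t_i$. Hence $d\tilde p_1/d\beta$ at zero is its coefficient of $t^{2k-1}$. This coefficient is nonzero, since $L_1'(t_1)=\sum_{i>1}(t_1-t_i)^{-1}<0$. Thus $|\tilde p_1-1/k|\gtrsim\beta$.

Put $q=\sum_iw_iL_i$, so that $w_i=q(t_i)$, and set
$$\eta_i=\Delta t_i,\qquad\tilde\eta_i=\Delta\tilde t_i,\qquad\tilde w_i=q(\tilde t_i),\qquad v=0,\qquad R=k\Delta .$$
Then (5) holds, and both models belong to $\Theta_{\rm kn}$. Since $\deg q\le k-1$, we have $E_{a,b}=0$ whenever $a+b(k-1)\le2k-2$. The other $E_{a,b}$ in Lemma 4 are $O(\beta\Delta^a)$. Therefore
$$\sqrt{\chi^2}\lesssim\beta(\Delta^{2k-1}+\tau\Delta^k+\tau^2\Delta+\tau^3)\lesssim\beta\,\Gamma_{\rm kn},$$
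because $\tau\Delta^k$ is the geometric mean of $\Delta^{2k-1}$ and $\tau^2\Delta$. All masses of $\nu$ are equal, so $d(\theta,\tilde\theta)\ge|\tilde p_1-1/k|$. Taking $\beta=C\varepsilon$ finishes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Speed of the flow

Dots denote derivatives in $v$ along the family $\nu_v$. At the current time, define for $i\ne j$
$$d_{ij}=|\eta_i-\eta_j|,\qquad D_i=|\omega'(\eta_i)|,\qquad K_{ij}=L_j'(\eta_i)^2=\frac{D_i^2}{D_j^2d_{ij}^2},$$
and put
$$\gamma=\min_{i\ne j}d_{ij},\qquad K=\sum_{i\ne j}K_{ij},\qquad S=\sum_{i\ne j}K_{ij}\frac{d_{ij}}\Delta .$$

**Lemma 5.** *At any time when all $p_i\ge p_*/2$ and $\gamma\ge\Delta/2$,*
$$p_j\dot\eta_j=\sum_{i\ne j}p_i(1+\alpha_0p_i)K_{ij}(\eta_i-\eta_j)+O(1/\gamma),\tag{6}$$
$$\dot p_j=-2L_j'(\eta_j)\,p_j\dot\eta_j+O(K).\tag{7}$$
*Moreover, $|\dot\eta_j|\lesssim\Delta S$, $|\dot p_j|\lesssim S$, and $\dot w_j=\sum_mc_{jm}w_m$ with $|c_{jm}|\lesssim S$.*

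*Proof.* From $K_{ij}K_{ji}=d_{ij}^{-4}$ we get $\gamma^{-2}\le K\le2S$ and $1/\gamma\le\Delta S$. Differentiating the product formula for $L_j$ gives, for all $i,j$,
$$|L_j'(\eta_j)|\lesssim1/\gamma,\qquad|L_j'(\eta_i)|\lesssim\sqrt K,\qquad|L_j''(\eta_i)|\lesssim K .$$

For $f\in\mathcal Q$, formula (2) evaluates $\Lambda$ only on $\mathcal Q$. Propositions 2 and 3 therefore give
$$\tfrac d{dv}\nu_v(f)=\mathcal G_{\nu_v}(f)\qquad\text{for fixed }f\in\mathcal Q.\tag{8}$$
For $\phi(t)$ a polynomial and $\ell(w)$ affine, integration by parts in (2) gives
$$\begin{aligned}\mathcal G_{\nu_v}(\phi\ell)={}&\frac12\sum_ip_i(1+\alpha_0p_i)\phi''(\eta_i)\ell(w_i)\\&+\frac{\alpha_0}2\sum_{i\ne m}p_ip_m\frac{\phi'(\eta_i)\ell(w_i)-\phi'(\eta_m)\ell(w_m)-\phi[\eta_i,\eta_m](\ell(w_i)-\ell(w_m))}{\eta_i-\eta_m}.\end{aligned}\tag{9}$$

Freeze $L_j$ and $\eta_j$ at the current time. Taking $f=(t-\eta_j)L_j^2$ in (8) gives (6), and taking $f=L_j^2$ gives (7). The bounds on $\dot\eta_j$ and $\dot p_j$ follow. Taking $f=L_jw$ gives
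$$\dot p_jw_j+p_j\dot w_j+\sum_mp_m\dot\eta_mL_j'(\eta_m)w_m=\sum_mO(K)\,w_m ,$$
with scalar coefficients on the right.

It remains to show that $|\dot\eta_mL_j'(\eta_m)|\lesssim S$. This is clear for $m=j$. For $m\ne j$, insert (6). Its error term contributes $O(K)$, and its $i$-th summand contributes at most a constant times
$$K_{im}d_{im}\sqrt{K_{mj}}=\sqrt{K_{im}}\,\frac{D_i}{D_jd_{mj}} .$$
For $i=j$ this is at most $K$. For $i\ne j$ it equals $\sqrt{K_{im}K_{ij}}\,d_{ij}/d_{mj}$. The triangle inequality gives $d_{ij}\le\sqrt{d_{ij}d_{im}}+d_{mj}$, so this is at most $2S+K$. ∎

### B.2 The upper bound

Let $\Gamma_y=\min\{\Delta^{2k-1},\Delta^{2k}+\tau^{3/2}\Delta^{k/2}\}$. For $N\ge C(\varepsilon\Gamma_{\rm un})^{-2}$, Section A.1 gives (4) with $\delta\le c\varepsilon\Gamma_{\rm un}$. If $\Gamma_y\le\tau^3+\tau^2\Delta$, Lemma 2 gives $d(\theta,\tilde\theta)\le\varepsilon$. Otherwise $\Delta>0$ and $\tau\le\Delta^{k-1}$, and we put $\beta=\delta/\Gamma_y$. We will show that $\nu_{v_*}$ is within $O(\beta)$ of both $\nu$ and $\tilde\nu$.

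Let $A_{jm}(v)=\ell_j(w_m(v))$, so that $A(0)=I$. Let $[0,v_1]$ be the largest initial subinterval of $[0,v_*]$ on which
$$p_i(v)\ge p_*/2,\qquad|\eta_i(v)-\eta_i(0)|\le\Delta/4,\qquad\|A-I\|\le1/2 .\tag{10}$$
Define
$$H(v)=\Lambda_v(\omega^2),\qquad G(v)=\sum_j\Lambda_v\Big(\big(\textstyle\sum_mA_{jm}L_m-\ell_j\big)^2\Big).$$
By Proposition 3, both start at zero and are nondecreasing for all $v\ge0$. On $[0,v_1]$, (3) gives
$$\dot H\gtrsim\sum_iD_i^2,\qquad\dot G\gtrsim\sum_{i,j}\Big(\sum_mA_{jm}L_m'(\eta_i)\Big)^2\gtrsim K .$$

Since $D_j\gtrsim d_{ij}\Delta^{k-2}$, we have $K_{ij}(d_{ij}/\Delta)^4\lesssim D_i^2/\Delta^{2k}$. Using $d_{ij}\ge\Delta/2$ for the first bound and Hölder's inequality for the second,
$$S\lesssim\frac{\dot H}{\Delta^{2k}},\qquad S\lesssim\dot G^{3/4}\Big(\frac{\dot H}{\Delta^{2k}}\Big)^{1/4}.\tag{11}$$
Minimality and (4) give $H(v_*)\le\Lambda_{v_*}(\tilde\omega^2)\lesssim\delta$.

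*Case $\tau\le\Delta^k$.* The first bound in (11) gives $\int_0^{v_1}S\,dv\lesssim\delta/\Delta^{2k}\lesssim\beta$.

*Case $\tau>\Delta^k$.* Here $\delta\le\Gamma_y\le2\tau^{3/2}\Delta^{k/2}\le2\tau^2$. Testing $\ell_j^2$ in (4) shows that $|\ell_j(\tilde w_m)|\lesssim1$. The polynomial $\sum_m\ell_j(\tilde w_m)\tilde L_m-\ell_j$ vanishes on the atoms of $\tilde\nu$, and its norm is $O(\Delta^{1-k}+1/\tau)=O(1/\tau)$. Minimality and (4), applied to its square, give $G(v_*)\lesssim\delta/\tau^2$. By (11) and Hölder's inequality in $v$,
$$\int_0^{v_1}S\,dv\lesssim\Big(\frac\delta{\tau^2}\Big)^{3/4}\Big(\frac\delta{\Delta^{2k}}\Big)^{1/4}=\frac\delta{\tau^{3/2}\Delta^{k/2}}\lesssim\beta .$$

In both cases, apply Lemma 5 and Grönwall's inequality on $[0,v_1]$. The masses, the vectors $w_i$ and the matrix $A$ move by $O(\beta)$, and the nodes move by $O(\beta\Delta)$. For small $\beta$ the inequalities (10) are then strict at $v_1$, so $v_1=v_*$ and $d(\nu,\nu_{v_*})\lesssim\beta$.

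Since $\nu_{v_*}=\Lambda_{v_*}$ on $\mathcal Q$ and $\delta\le\beta\Delta^{2k-1}$, Lemma 3 gives $d(\nu_{v_*},\tilde\nu)\lesssim\beta$. Hence $d(\theta,\tilde\theta)\le\varepsilon$ when the constant in $N$ is large enough.

Finally, $\mathbb Ey^2=\sigma^2+\eta^\top\mathbb E[hh^\top]\eta$. In every case this gives $|\sigma^2-\tilde\sigma^2|\lesssim\delta+d(\theta,\tilde\theta)$, which is at most $\varepsilon$ after enlarging that constant. ∎

### B.3 The lower bound

If $\tau\ge\Delta^{k-2/3}$, then $\Gamma_{\rm un}=\Gamma_{\rm kn}$ and Theorem 1 applies. Otherwise $\tau=s\sqrt M<1$. Let $\rho_0\ge4k$ be a constant to be fixed below, and put
$$\rho=\max\{\rho_0,(\tau/\Delta^k)^{1/2}\},\qquad R=\rho\Delta,\qquad K_0=\rho^{2k-6}/\Delta^2 .$$
If $c_0\le\rho_0^{-3}$, then $\rho\le\Delta^{-1/3}$. Take $\nu$ as in Section A.3, with nodes
$$2\Delta,\ 4\Delta,\ \dots,\ 2(k-1)\Delta,\ R,$$
translated to have sum zero.

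**Step 1: the prior moves.** Consider times at which every node is within $\Delta/2$ of its start and all masses are at least $p_*$. Then $D_k\asymp R^{k-1}$, and $D_j\asymp R\Delta^{k-2}$ for $j<k$. Hence $K_{kj}\asymp K_0$, and all other $K_{ij}$ are $O(\Delta^{-2})$. Since $k\ge3$,
$$K\asymp K_0,\qquad S\asymp\rho K_0,\qquad-L_1'(\eta_1)\asymp1/\Delta .$$
For $j=1$, every summand in (6) is positive. Thus (7) gives $\dot p_1\ge c\rho K_0-CK_0$, with constants independent of $\rho_0$. Fix $\rho_0$ so large that $\dot p_1\gtrsim\rho K_0$.

For small $\beta$, stop at $v=\beta/(\rho K_0)$ and set $\tilde\nu=\nu_v$. By Lemma 5 and continuity, the conditions above hold up to this time, and so does (5). The two models of Section A.3 lie in $\Theta_{\rm un}$, and $d(\theta,\tilde\theta)\ge\tilde p_1-1/k\gtrsim\beta$. We record that
$$vR^{2k-2}=\beta\rho^3\Delta^{2k},\qquad vR^{k-1}\sqrt{K_0}=\beta\rho\Delta^k,\qquad vK_0=\beta/\rho .\tag{12}$$

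**Step 2: the moments stay close.** At each time up to the stopping time, put $\mathcal R(f)=\mathcal G_{\nu_v}(f)-\frac d{dv}\nu_v(f)$. This linear functional vanishes on $\mathcal Q$ by (8). Let $a<3k$.

Dividing $t^a$ by $\omega^2$ gives a quotient $\phi$ with $\|\phi\|\lesssim1$ and a remainder in $\mathcal Q$. Since $\omega^2\phi$ has double zeros at the nodes, (9) gives
$$|\mathcal R(t^a)|=\Big|\sum_ip_i(1+\alpha_0p_i)D_i^2\phi(\eta_i)\Big|\lesssim R^{2k-2}.$$

Dividing instead by $\omega$ gives $\mathcal R(t^aw)=\mathcal R(\omega\psi w)$ with $\|\psi\|\lesssim1$. On the convex hull of the nodes, $(\omega\psi)''=O(R^{k-2})$. By (2), $\|\mathcal G_{\nu_v}(\omega\psi w)\|\lesssim R^{k-2}\le R^{k-1}\sqrt{K_0}$. The derivative term in $\mathcal R$ is $\sum_mp_m\dot\eta_m\omega'(\eta_m)\psi(\eta_m)w_m$. By (6) and the identity $K_{im}d_{im}D_m=D_i\sqrt{K_{im}}$, it is also $O(R^{k-1}\sqrt{K_0})$. Thus
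$$\|\mathcal R(t^aw)\|\lesssim R^{k-1}\sqrt{K_0}.$$

For $b=0,1$, let $E_b=\max_{a<3k}\|(\Lambda_v-\nu_v)(t^aw^{\otimes b})\|$, which is zero at time zero. We have
$$\tfrac d{dv}(\Lambda_v-\nu_v)(f)=(\mathcal G_{\Lambda_v}-\mathcal G_{\nu_v})(f)+\mathcal R(f).$$
All moments involved are bounded. By (2), the first term on the right is $O(E_0)$ for $f=t^a$ and $O(E_0+E_1)$ for $f=t^aw$. Since $v\le1$, Grönwall's inequality and (12) give
$$E_0\lesssim\beta\rho^3\Delta^{2k},\qquad E_1\lesssim\beta\rho^3\Delta^{2k}+\beta\rho\Delta^k .$$

For the word pairs, let $\ell$ be a linear form of norm one, and let $r=q-\ell$ be as in Proposition 3. Then $r^2-\ell^2\in\mathcal Q$ and $\nu_v(r^2)=0$, so $(\Lambda_v-\nu_v)(\ell^2)=\Lambda_v(r^2)$. The right side of (3) is $O(K)$. Hence $E_{0,2}\lesssim vK_0=\beta/\rho$.

**Step 3: completing the proof.** Lemma 4 gives
$$\sqrt{\chi^2}\lesssim\beta\big(\rho^3\Delta^{2k}+\tau\rho\Delta^k+\tau^2/\rho+R^{3k}+\tau^2R+\tau^3\big).$$
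We have $\tau\le\rho^2\Delta^k$, $R\le\Delta^{2/3}$ and $\max\{R,\tau\}\le1/\rho$. Every term in the bracket is therefore at most $\rho^3\Delta^{2k}$. In the present range,
$$\rho^3\Delta^{2k}\lesssim\Delta^{2k}+\tau^{3/2}\Delta^{k/2}\le2\Gamma_{\rm un}.$$
Taking $\beta=C\varepsilon$ in Le Cam's bound proves $N_{\rm un}\gtrsim(\varepsilon\Gamma_{\rm un})^{-2}$. ∎

## Appendix C. Moments of Observable Variables

### C.1 Proof of Proposition 1

The Dirichlet moments are $\mathbb E\prod h_i^{n_i}=\prod(\alpha_0p_i)_{n_i}/(\alpha_0)_n$, where $n=\sum n_i$. The left side of (1) is therefore $\prod_i(1-\langle u,z_i\rangle)^{-\alpha_0p_i}$, which proves the first claim.

For the second claim, take the logarithm of (1). Compare the terms of degree $a$ in the first coordinate of $u$ and degree $b$ in the others. This expresses $\Lambda_Z(t^aw^{\otimes b})$ as a fixed linear combination of symmetrized tensor products of moments $\mathbb E[t^{a_j}w^{\otimes b_j}]$, with $\sum a_j=a$ and $\sum b_j=b$. Expanding the exponential gives the converse. The Frobenius norm is multiplicative on tensor products and does not increase under symmetrization, so the Lipschitz constants do not depend on the dimension. ∎

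### C.2 Proof of Proposition 2

Powers of linear forms span the polynomials, so it suffices to treat $f=\langle u,z\rangle^n$. Let $u_0$ be the $t$-coordinate of $u$. Put $m_n=\mathbb E\langle u,Z_v\rangle^n$ and $g_n=\Lambda_v(\langle u,z\rangle^n)$, and define the formal series
$$F(x)=\sum_{n\ge0}\frac{(\alpha_0)_n}{n!}m_nx^n,\qquad g(x)=\sum_{n\ge0}g_nx^n .$$
With $\vartheta=x\,\partial_x$, identity (1) gives $(\vartheta+\alpha_0)F=\alpha_0gF$. The heat equation gives $\dot m_n=\frac12u_0^2n(n-1)m_{n-2}$. Hence
$$\dot F=\tfrac12u_0^2x^2(\vartheta+\alpha_0+1)(\vartheta+\alpha_0)F=\tfrac12u_0^2x^2\alpha_0(\vartheta g+g+\alpha_0g^2)F .$$
Since $\dot F/F=\alpha_0\sum_{n\ge1}\dot g_nx^n/n$, we obtain
$$\dot g_n=\frac{u_0^2\,n}2\Big((n-1)g_{n-2}+\alpha_0\sum_{j=0}^{n-2}g_jg_{n-2-j}\Big).$$
This agrees with (2), because $(n-1)\int_0^1(\lambda X+(1-\lambda)Y)^{n-2}d\lambda=\sum_jX^jY^{n-2-j}$. ∎

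### C.3 Proof of Proposition 3

We first prove an identity. Let $r=q(t)-\ell(w)$, with $\deg q\le n$ and $\ell$ linear. If $\Lambda(r\phi)=0$ for all $\phi\in\mathcal P_{n-2}$, then
$$\mathcal G_\Lambda(r^2)=\Lambda(q'^2)+\alpha_0(\Lambda\otimes\Lambda)\big(q[t,\bar t]^2\big).\tag{13}$$
Indeed, $\frac12\partial_t^2(r^2)=q'^2+rq''$ and $\Lambda(rq'')=0$. On the segment $z_\lambda=\lambda z+(1-\lambda)\bar z$, write
$$r(z_\lambda)=b_\lambda+\lambda r(z)+(1-\lambda)r(\bar z),\qquad b_\lambda=q(t_\lambda)-\lambda q(t)-(1-\lambda)q(\bar t).$$
After multiplication by $q''(t_\lambda)$, the terms containing $r(z)$ or $r(\bar z)$ are annihilated by $\Lambda\otimes\Lambda$. Integration by parts gives $\int_0^1\big(q'(t_\lambda)^2+b_\lambda q''(t_\lambda)\big)d\lambda=q[t,\bar t]^2$. This proves (13).

The form $\phi\mapsto\Lambda_v(\phi^2)$ is positive definite on $\mathcal P_{k-1}$ at $v=0$. While it remains so, let $\pi_0,\dots,\pi_{k-1}$ be its monic orthogonal polynomials. Since $\deg\dot\pi_n<n$, Proposition 2 and (13) give
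$$\tfrac d{dv}\Lambda_v(\pi_n^2)=\mathcal G_{\Lambda_v}(\pi_n^2)\ge0 .$$
Here we used that the tensor square of a positive definite form is positive definite. The Hankel determinant $\prod_n\Lambda_v(\pi_n^2)$ is thus nondecreasing, so positive definiteness holds for all $v\ge0$.

The Gauss quadrature theorem now gives a unique rule with $k$ distinct real nodes and positive masses that agrees with $\Lambda_v$ on $\mathcal P_{2k-1}$. Its nodes are the simple zeros of the monic polynomial of degree $k$ orthogonal to $\mathcal P_{k-1}$, so the rule is smooth in $v$. Setting $w_j(v)=\Lambda_v(L_jw)/p_j(v)$ defines $\nu_v$. It agrees with $\Lambda_v$ on $\mathcal Q$, and $\nu_0=\nu$ by uniqueness.

For either choice of $r$ and every $\phi\in\mathcal P_{k-1}$, the product $r\phi$ belongs to $\mathcal Q$ and vanishes on the atoms of $\nu_v$. Hence $\Lambda_v(r\phi)=0$, which proves minimality. At time zero, $\Lambda_0(r^2)=\nu(r^2)=0$. Finally, $\dot r\in\mathcal P_{k-1}$, so $\frac d{dv}\Lambda_v(r^2)=\mathcal G_{\Lambda_v}(r^2)$. The right side of (13) has degree at most $2k-2$ in each variable, so we may replace $\Lambda_v$ by $\nu_v$ there. This gives (3). ∎
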